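\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\DLN}{Datalog$^\neg$}
\newcommand{\dng}[1]{{\sim}#1}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\adg}{\mathsf{adg}}
\newcommand{\rhs}{\mathsf{rhs}}
\newcommand{\HB}{\mathsf{HB}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\fix}{\mathsf{fix}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{On the Gap between Regular and Stable Models of \DLN}
\author{Claude}
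\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The atom dependency graph of a \DLN{} program bounds the numbers of its stable models and of its regular models, and the known bounds for the two semantics have the same form. In this paper we ask whether the graph can tell them apart. Among the programs whose dependency graph is contained in a given signed graph, can regular models be more numerous than stable models? We show that up to three regular models can always be matched by as many stable models, but that no polynomial relation holds in general. For every sufficiently large $N$, there is a negative uni-rule program with at most $N\sqrt{\ln N}$ atoms and $2^N$ regular models such that every program on its dependency graph, or on a sub-graph of it, has at most $2^{N/(\ln N)^{1/6}}$ stable models. For graphs of this size the gap is optimal up to the power of the logarithm. The same separation holds between minimal trap spaces and fixed points of Boolean networks.
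\end{abstract}

\noindent\textbf{Keywords:} Datalog, stable model, regular model, Boolean network, trap space, model counting, feedback vertex set, guessing number

\section{Introduction}

\emph{\DLN{}} is the function-free fragment of normal logic programming. Its best-known semantics is given by the two-valued \emph{stable models}~\citep{GL88}, which may fail to exist when an atom depends on itself through an odd number of negations. The \emph{regular models}~\citep{YY94,ELS97} repair this by leaving some atoms undefined. Every stable model is regular, and every program has a regular model.

Both semantics are constrained by the atom dependency graph. Building on an encoding of \citet{Inoue11}, \citet{TBSF25} obtained such constraints from the theory of \emph{Boolean networks}. Suppose that a set $U$ of atoms meets every even cycle of the graph. From a bound of \citet{Aracena08} on fixed points, they deduced that there are at most $2^{|U|}$ stable models. From a bound of \citet{Richard09} on attractors, they deduced the same bound for the regular models of tight programs, and they conjectured it for all programs. Their refinements for uni-rule programs again come in a matching pair, one bound for each semantics.

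In this paper, we ask whether a general principle lies behind these coincidences. Given a signed graph $G$, consider all programs whose atom dependency graph is a sub-graph of $G$. Let $\st(G)$ and $\reg(G)$ be the largest numbers of stable and of regular models of such a program. Clearly $\st(G)\le\reg(G)$.
\begin{quote}
\emph{Is $\reg(G)=\st(G)$? In other words, if a program has $r$ regular models, can its rules be rewritten, without any new dependency, so that it has $r$ stable models?}
\end{quote}
A positive answer would turn every bound on $\st(G)$ into a bound on $\reg(G)$. It is also plausible. Undefined atoms in regular models require odd cycles, whereas multiple models require even cycles~\citep{TBSF25}, and the rewriting is free to break any odd cycle. Moreover, stable partial models can be turned into stable models if one may duplicate the atoms~\citep{JNSSY06}, although this changes the graph.

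The two-valued side of the question is well studied. The maximum number of fixed points of a Boolean network on a given signed graph has been related to error-correcting codes~\citep{GRR15} and to cycle packings~\citep{ARS17}. The complexity of deciding which dynamics a graph admits is studied by \citet{BDPR22} and \citet{BGKR26}. On the other side, bounds for fixed points have been extended to attractors one at a time~\citep{Richard09,TPRPA25}. To our knowledge, $\reg(G)$ and $\st(G)$ have not been compared, and no graph on which they differ has been reported.

We prove the following results.
\begin{itemize}
\item[(1)] \textbf{Agreement for Few Models.} Every graph satisfies $\st(G)\ge\min\{\reg(G),3\}$ (Theorem~\ref{thm:three}). An explicit graph has $\reg(G)=8$ and $\st(G)\le7$ (Example~\ref{ex:eight}).

\item[(2)] \textbf{Superpolynomial Separation.} For every sufficiently large $N$, some graph of bounded degree with at most $N\sqrt{\ln N}$ vertices satisfies
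\[
\reg(G)=2^N\qquad\text{and}\qquad\st(G)\le2^{N/(\ln N)^{1/6}}
\]
(Theorem~\ref{thm:main}). The regular models belong to a negative uni-rule program, and they attain the feedback bound $2^{|U|}$. The upper bound also covers supported models and fixed points of Boolean networks.

\item[(3)] \textbf{Limit of the Separation.} Every graph with $n\ge2$ vertices satisfies
\[
\log_2\st(G)\ge\frac{(\log_2\reg(G))^2}{84\,n(\log_2n)^3}
\]
(Theorem~\ref{thm:lower}). Hence, for graphs of the size in (2), the exponent $1/6$ cannot be replaced by $4$.
\end{itemize}
As a simple by-product, we confirm the conjectured bound $2^{|U|}$ for the regular models of all \DLN{} programs (Proposition~\ref{prop:fvs}).

The proof of (2) starts from a small program that transmits three bits by leaving some internal atoms undefined, and that no two-valued program on the same graph can imitate. Many copies are then wired together at random. Several ideas come from elsewhere. Cyclic circuits with well-defined outputs were studied by \citet{Rivest77} and, through three-valued evaluation, by \citet{Malik94}. Recovering each bit from a parity and the other bits is the basic strategy in guessing games~\citep{Riis07}. \citet{BGS16} amplify a gap between network coding and routing by sharing copies of a gadget along a graph of high girth. Their upper bound concerns routing and uses linear programming duality. Ours must hold for all choices of rules, and uses instead an entropy count in the spirit of those for random regular graphs~\citep{Bowen10,BS18}.

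\paragraph{Paper Structure.} Section~\ref{sec:prelim} recalls the necessary background. Section~\ref{sec:fixed} introduces the quantities that we compare and proves their agreement for few models. Section~\ref{sec:sep} proves the separation, and Section~\ref{sec:limit} bounds it. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\B=\{0,1\}$ and $[N]=\{1,\dots,N\}$. Addition in $\B$ is modulo $2$. The entropy $H$ is defined with natural logarithms.

\subsection{\DLN{} Programs}

\subsubsection{Syntax and Atom Dependency Graph}

We identify a \DLN{} program $P$ with its ground instantiation. Thus $P$ is a finite set of rules
\[
v\gets u_1,\dots,u_j,\dng{u_{j+1}},\dots,\dng{u_k}
\]
over a finite set $\HB_P$ of atoms. The atom $v$ is the \emph{head}, and $\{u_1,\dots,u_j\}$ and $\{u_{j+1},\dots,u_k\}$ are the \emph{positive} and \emph{negative bodies}. A program is \emph{negative} if all positive bodies are empty. It is \emph{uni-rule} if no two rules have the same head.

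A \emph{signed graph} is a finite directed graph with arcs $(uv,\oplus)$ and $(uv,\ominus)$, called positive and negative. Loops are allowed, and so are two arcs of opposite signs with the same ends. Cycles are directed and repeat no vertex. A cycle is \emph{even} or \emph{odd} according to its number of negative arcs. Following \citet{FS15}, it is \emph{bad} if it has a negative arc. An \emph{even feedback vertex set} is a set of vertices that meets all even cycles.

The \emph{atom dependency graph} $\adg(P)$ has vertex set $\HB_P$. It has the arc $(uv,\oplus)$ (resp.\ $(uv,\ominus)$) when $u$ is in the positive (resp.\ negative) body of a rule with head $v$. The program is \emph{tight} if every cycle of $\adg(P)$ is bad.

\subsubsection{Semantics of Negation}

An \emph{interpretation} is a map $I\colon\HB_P\to\{0,1,\star\}$, where $\star$ means undefined. A two-valued interpretation is called a \emph{state}. Formulas are evaluated with $\neg\star=\star$, and with $\land$ and $\lor$ as minimum and maximum for the order $0<_t\star<_t1$. We write $I\le_sJ$ if $I(v)=J(v)$ whenever $J(v)\neq\star$. Two interpretations \emph{conflict at} $v$ if one gives $v$ the value $0$ and the other the value $1$. They \emph{conflict} if they conflict at some atom.

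Let $\rhs_P(v)$ be the disjunction of the bodies of the rules with head $v$. An interpretation $I$ is a \emph{supported partial model} if $I(v)=I(\rhs_P(v))$ for all $v$. The \emph{reduct} $P^I$ replaces each literal $\dng{u}$ by the constant $\neg I(u)$. If $I$ is the $\le_t$-least three-valued model of $P^I$, it is a \emph{stable partial model}~\citep{Prz90}. A \emph{regular model} is a $\le_s$-minimal stable partial model. The \emph{supported} and \emph{stable models} are the two-valued supported and stable partial models.

We use three known facts. In the first, the rank of an atom is the stage at which it becomes true in the computation of the least model of $P^I$.

\begin{proposition}[\citealp{Prz90,Fages94}]\label{prop:rank}
A stable partial model $I$ is a supported partial model. Moreover, its true atoms can be given ranks in $\mathbb N$ so that each of them is the head of a \emph{supporting rule}: a rule whose body is true in $I$ and whose positive body atoms have smaller rank than the head.
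\end{proposition}

\begin{theorem}[\citealp{Fages94}; Lemma 16 of \citealp{DHW14}]\label{thm:tight}
The stable partial models of a tight program are its supported partial models.
\end{theorem}

\begin{theorem}[Section 5.3.3 of \citealp{TBSF25}]\label{thm:regconf}
Every program has a regular model, and any two distinct regular models conflict.
\end{theorem}

\subsection{Boolean Networks}

A \emph{Boolean network} (BN) on a finite set $V$ is a map $f\colon\B^V\to\B^V$, with components $f_v$. Its \emph{influence graph} has the arc $(uv,\oplus)$ (resp.\ $(uv,\ominus)$) if, in some state, raising $u$ from $0$ to $1$ raises (resp.\ lowers) $f_v$. A \emph{trap space} is a subcube of $\B^V$ that $f$ maps into itself. We identify subcubes with three-valued interpretations. The \emph{encoded BN} of a program $P$ is given by $f_v=\rhs_P(v)$. We need its properties only for negative programs.

\begin{theorem}[Proposition 3.1 and Lemma 4.1 of \citealp{TBSF25}]\label{thm:trap}
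Let $P$ be a negative program with encoded BN $f$. Then the influence graph of $f$ is a sub-graph of $\adg(P)$, and the minimal trap spaces of $f$ are the regular models of $P$.
\end{theorem}

\section{\DLN{} Programs on a Fixed Graph}\label{sec:fixed}

In this section, we define the quantities to be compared and describe how the graph constrains conflicts between models. We then show that the quantities agree when they are small.

\subsection{Definitions}

\begin{definition}
Let $G$ be a signed graph. A program $P$ is \emph{on} $G$ if $\HB_P=V(G)$ and $\adg(P)$ is a sub-graph of $G$. A BN on $V(G)$ is \emph{on} $G$ if its influence graph is a sub-graph of $G$. We denote by $\st(G)$ (resp.\ $\reg(G)$) the maximum number of stable (resp.\ regular) models of a program on $G$, and by $\fix(G)$ the maximum number of fixed points of a BN on $G$.
\end{definition}

\begin{remark}
Allowing sub-graphs is the usual convention for guessing numbers~\citep{GRR15}. Without it, the program $\{p\gets\dng{p}\}$ would suggest a separation that disappears as soon as the odd loop is dropped. An upper bound on $\st(G)$ holds in particular for the programs whose graph is exactly $G$.
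\end{remark}

The next notion lets us argue about all programs on $G$ at once.

\begin{definition}
An arc from $u$ to $v$ \emph{agrees with} an interpretation $I$ if $I(u),I(v)\in\B$ and these values are equal when the arc is positive and different when it is negative. A conflict of $I$ and $J$ at $v$ is \emph{explained} by an arc that enters $v$ and agrees with both $I$ and $J$. A set of interpretations is \emph{coherent at} $v$ if every conflict at $v$ between two of its members is explained by an arc of $G$. It is \emph{coherent} if it is coherent at every vertex.
\end{definition}

If an arc explains a conflict, then the two interpretations also conflict at its tail. Also, a cycle whose arcs all agree with one interpretation is even. Coherent sets of states are the independent sets of the guessing graph of \citet{GRR15}, whose theorem reads as follows in our terms.

\begin{theorem}[Proposition 1 and Theorem 1 of \citealp{GRR15}]\label{thm:grr}
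For every signed graph $G$, the maximum size of a coherent set of states is $\fix(G)$.
\end{theorem}

\subsection{Conflicts and Even Cycles}

Tracing a disagreement backwards is the classical argument for fixed points~\citep{Aracena08}. It applies to partial models as well.

\begin{lemma}\label{lem:conflict}
Let $P$ be a program on $G$.
\begin{itemize}
\item[(i)] The supported partial models of $P$ form a coherent set. In particular, $P$ has at most $\fix(G)$ supported models, and $\st(G)\le\fix(G)$.
\item[(ii)] If two stable partial models of $P$ conflict, then they conflict at every vertex of some bad even cycle whose arcs agree with both.
\end{itemize}
\end{lemma}
\begin{proof}
Let $I$ and $J$ be supported partial models with $I(v)=1$ and $J(v)=0$. Some rule with head $v$ has a body that is true in $I$. This body is false in $J$, so it contains a literal that is true in $I$ and false in $J$. The corresponding arc explains the conflict. With Theorem~\ref{thm:grr}, this proves (i).

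For (ii), choose an explaining arc in this way for every atom of conflict, using a supporting rule in the model where the atom is true. Following the chosen arcs backwards leads to a cycle, which is even. If all its arcs were positive, all its atoms would be true in the same model, and their ranks would decrease all the way round. Hence the cycle is bad.
\end{proof}

Conversely, disjoint bad even cycles produce stable models.

\begin{lemma}\label{lem:packing}
If $G$ has $\nu$ vertex-disjoint bad even cycles, then $\st(G)\ge2^\nu$.
\end{lemma}
\begin{proof}
Take the rule $v\gets u$ for each arc $(uv,\oplus)$ of these cycles, and $v\gets\dng{u}$ for each arc $(uv,\ominus)$. The program is tight and has $2^\nu$ supported models, which are stable by Theorem~\ref{thm:tight}.
\end{proof}

Lemma~\ref{lem:conflict} also settles Conjecture 4.3 of \citet{TBSF25}.

\begin{proposition}\label{prop:fvs}
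If $U\subseteq V(G)$ meets every bad even cycle of $G$, then $\reg(G)\le2^{|U|}$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:regconf} and Lemma~\ref{lem:conflict}, distinct regular models conflict at an atom of $U$. Hence they remain distinct when we restrict them to $U$ and replace $\star$ by $0$.
\end{proof}

\subsection{Agreement for Few Models}

With three models, an atom that carries a conflict is undefined in at most one of them. This leaves enough room to fill in the missing values.

\begin{theorem}\label{thm:three}
Every signed graph $G$ satisfies $\st(G)\ge\min\{\reg(G),3\}$.
\end{theorem}
\begin{proof}
If $\reg(G)\le2$, this follows from Theorem~\ref{thm:regconf} and Lemmas~\ref{lem:conflict} and~\ref{lem:packing}. Otherwise, let $I_1,I_2,I_3$ be distinct regular models of a program on $G$. Call an atom \emph{active} if two of them conflict at it.

We define a program $P'$ on $G$. For each active $v$ and each $i$ with $I_i(v)=1$, take a supporting rule of $v$ in $I_i$. For each $j$ with $I_j(v)=0$, select a literal of its body that is false in $I_j$. Put into $P'$ the rule with head $v$ whose body consists of the selected literals. Only active atoms occur in $P'$.

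Fix $k\in\{1,2,3\}$, and let $i<j$ be the other two indices. Let $W$ be the set of active atoms that are undefined in $I_k$. Each $v\in W$ has exactly one rule in $P'$, with exactly one literal. This literal has the same value as $v$ in both $I_i$ and $I_j$. Let $\pi(v)$ be its atom. If the sequence $v,\pi(v),\pi^2(v),\dots$ stays in $W$, put $h(v)=i$. Otherwise, let $u$ be its first term outside $W$. Then $I_i$ and $I_j$ conflict at $u$ and $I_k(u)\ne\star$, and we let $h(v)$ be the unique $h\in\{i,j\}$ with $I_h(u)=I_k(u)$. Define the state
\[
J_k(v)=\begin{cases}
0&\text{if $v$ is not active,}\\
I_k(v)&\text{if $v$ is active and $v\notin W$,}\\
I_{h(v)}(v)&\text{if $v\in W$.}
\end{cases}
\]

We check that $J_k$ is a supported model of $P'$. Inactive atoms have no rule. If $v$ is active and $I_k(v)=1$, the rule built for $v$ from $I_k$ has a true body. If $v$ is active and $I_k(v)=0$, each rule for $v$ has a false literal. If $v\in W$, then $J_k$ coincides with $I_{h(v)}$ at both $v$ and $\pi(v)$, so $v$ has the value of its only body.

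It remains to derive the true atoms of $J_k$ in the reduct. Those that are true in $I_k$ are derived by induction on their rank in $I_k$. Now let $v\in W$ be true in $J_k$, and let $I\in\{I_i,I_j\}$ be the model in which $v$ is true. If the literal of $v$ is negative, $v$ is derived at once. Otherwise $\pi(v)$ is true in $J_k$ and in $I$, and has smaller rank in $I$. It is either true in $I_k$ or in $W$, so induction on the rank in $I$ derives $v$.

Thus $J_1,J_2,J_3$ are stable models of $P'$. They are distinct because they retain all conflicts of $I_1,I_2,I_3$.
\end{proof}

\section{Separating Regular Models from Stable Models}\label{sec:sep}

In this section, we prove the separation. We first build a gadget that needs the undefined value (Section~\ref{sub:gadget}) and assemble copies of it into programs (Section~\ref{sub:wired}). We then bound the number of two-valued models when the copies are wired at random (Sections~\ref{sub:weights} and~\ref{sub:random}), and collect the consequences (Section~\ref{sub:main}).

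\subsection{A Gadget with Two Odd Cycles}\label{sub:gadget}

\begin{definition}
The program $Q$ has \emph{inputs} $x_j$, \emph{outputs} $y_j$, and internal atoms $c_j$, $d_j$ and $w$, where $j\in\Z_3$. Its rules are
\[
c_j\gets x_j,\dng{c_{j-1}};\qquad
d_j\gets x_j,\dng{d_{j+1}};\qquad
w\gets c_j,d_j;\qquad
w\gets x_0,x_1,x_2;
\]
and, for each $j$, the four rules with head $y_j$ whose bodies form the disjunctive normal form of $w+x_{j+1}+x_{j+2}$.
\end{definition}

The graph $\adg(Q)$ has exactly two cycles, one through the $c_j$ and one through the $d_j$. Both are odd. With three truth values, $Q$ copies its inputs to its outputs.

\begin{lemma}\label{lem:gadget3}
For every $\xi\in\B^3$ there is an interpretation $I$ such that $I(x_j)=I(y_j)=\xi_j$ for all $j$, and $I(v)=I(\rhs_Q(v))$ for every non-input atom $v$.
\end{lemma}
\begin{proof}
If $\xi\ne111$, put $I(c_j)=\xi_j\land\neg\xi_{j-1}$ and $I(d_j)=\xi_j\land\neg\xi_{j+1}$. The body of the rule for $c_j$ evaluates to $\xi_j\land(\neg\xi_{j-1}\lor\xi_{j-2})$, which equals $I(c_j)$ because $\xi\ne111$. The same holds for $d_j$. Moreover, $c_j\land d_j$ is true iff $\xi_j$ is the only non-zero coordinate of $\xi$.

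If $\xi=111$, give all $c_j$ and $d_j$ the value $\star$. This satisfies their equations, and the last rule for $w$ has a true body.

In both cases $\rhs_Q(w)$ evaluates to $\xi_0+\xi_1+\xi_2$. We give $w$ this value, and then $\rhs_Q(y_j)$ evaluates to $\xi_j$.
\end{proof}

We next show that no choice of rules on $\adg(Q)$ achieves this with two truth values, even if some outputs may be negated. A \emph{translation} is a total map $\xi\mapsto\xi+b$ on $\B^3$.

\begin{lemma}\label{lem:gadget2}
Let $\Omega$ be a set of states that is coherent in $\adg(Q)$ at every non-input atom. Then each member of $\Omega$ is determined by its inputs, and the resulting partial map from inputs to outputs is not a translation.
\end{lemma}
\begin{proof}
If two distinct members had the same inputs, following explaining arcs backwards would never reach an input, and would produce an even cycle. This proves the first claim.

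Assume that the partial map is a translation, so that every input occurs in $\Omega$. A \emph{step in direction} $j$ is a pair of members whose inputs differ only in that $x_j$ rises from $0$ to $1$. Along such a step $y_j$ changes while $x_{j+1}$ and $x_{j+2}$ do not, so $w$ changes. Hence $w$ equals $x_0+x_1+x_2$ or its negation throughout $\Omega$. In particular, $w$ falls along exactly two steps in each direction $j$. These two steps differ from each other both in $x_{j+1}$ and in $x_{j-1}$.

The arcs into $w$ are positive and come from the atoms $x_i,c_i,d_i$. No input falls along a step. So along each of the six steps where $w$ falls, some $c_i$ or $d_i$ falls. The graph is symmetric under negating the indices and exchanging $c$ with $d$. We may therefore assume that there are at least three steps along which $w$ and some $c_i$ both fall. Call these the \emph{$c$-steps}.

Coherence at $c_i$ means that, for all $I,J\in\Omega$,
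\begin{equation}\label{eq:mono}
I(x_i)\le J(x_i)\ \text{ and }\ I(c_{i-1})\ge J(c_{i-1})\quad\Longrightarrow\quad I(c_i)\le J(c_i).
\end{equation}
This has two consequences.
\begin{itemize}
\item[(*)] If $c_i$ falls along a step in direction $j$, then $i=j+1$ and $c_j$ rises. Indeed, $x_i$ does not fall, so $c_{i-1}$ rises. If $i-1\ne j$, then $x_{i-1}$ does not rise, so $c_{i-2}$ falls. Then $c_{i-3}=c_i$ rises, which is absurd.
\item[(**)] If $x_{j+1}=\varepsilon$ on a $c$-step in direction $j$, then $c_{j+1}=\neg c_j$ in every member of $\Omega$ with $x_{j+1}=\varepsilon$. Indeed, $c_{j+1}$ is determined by $(x_{j+1},c_j)$, and by (*) the two ends of the step have $(c_j,c_{j+1})=(0,1)$ and $(1,0)$.
\end{itemize}

\textbf{Case 1}: there are $c$-steps in all three directions. By (**), for a suitable input we have $c_{j+1}=\neg c_j$ for all $j\in\Z_3$. This is impossible.

\textbf{Case 2}: some direction has no $c$-step. Then there are two $c$-steps in one direction $j$, and a third in another direction. By (**), $c_{j+1}=\neg c_j$ throughout $\Omega$. Along a $c$-step in direction $j+1$, the atom $c_{j+1}$ would rise, so $c_j$ would fall, contrary to (*). Hence the third $c$-step has direction $j-1$. By (*), $c_{j-1}$ is not constant on $\Omega$. By (**), there is $\varepsilon\in\B$ such that $c_j=\neg c_{j-1}$ whenever $x_j=\varepsilon$.

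Take the $c$-step in direction $j$ on which $x_{j-1}=\varepsilon$, and let $I$ be its end with $I(x_j)=\varepsilon$. Since $c_j$ rises along this step, $I(c_j)=\varepsilon$. As $c_{j-2}=c_{j+1}$, we obtain
\[
I(x_{j-1})=\varepsilon,\qquad I(c_{j-2})=\neg\varepsilon,\qquad I(c_{j-1})=\neg\varepsilon.
\]
By \eqref{eq:mono} with $i=j-1$, the atom $c_{j-1}$ is always $0$ if $\varepsilon=1$, and always $1$ if $\varepsilon=0$. This is a contradiction.
\end{proof}

\subsection{Wired Programs}\label{sub:wired}

We now take $N$ circular wires, each meant to hold one bit, and pass triples of wires through copies of $Q$.

\begin{definition}\label{def:wired}
Let $K$ be a finite set of integers. For $a\in K$, let $\tau_a=(i_{a,0},i_{a,1},i_{a,2})$ be a triple of distinct elements of $[N]$, called \emph{wires}. The \emph{length} $\ell_i$ of wire $i$ is the number of $a\in K$ with $i\in\tau_a$, or $1$ if there is none. The \emph{position} $k_{a,j}$ is the number of $a'\in K$ with $a'<a$ and $i_{a,j}\in\tau_{a'}$.

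The \emph{wired program} of $(\tau_a)_{a\in K}$ has \emph{wire atoms} $z(i,k)$ for $i\in[N]$ and $k\in\Z_{\ell_i}$. For each $a\in K$, it contains a copy of $Q$ with new internal atoms, in which $x_j$ is replaced by $z(i_{a,j},k_{a,j})$ and $y_j$ by $z(i_{a,j},k_{a,j}+1)$. For each wire $i$ in no triple, it contains the rule $z(i,0)\gets z(i,0)$.
\end{definition}

An \emph{assignment} is a tuple $X=(X_i)_{i\in[N]}$ of circular words $X_i\in\B^{\Z_{\ell_i}}$. Given a partial map $g_a$ from $\B^3$ to $\B^3$, we say that $X$ \emph{satisfies} $a$ if
\begin{equation}\label{eq:sat}
g_a\bigl((X_{i_{a,j}}(k_{a,j}))_{j\in\Z_3}\bigr)\ \text{ is defined and equals }\ (X_{i_{a,j}}(k_{a,j}+1))_{j\in\Z_3}.
\end{equation}

\begin{lemma}\label{lem:wired}
Let $P$ be a wired program.
\begin{itemize}
\item[(i)] $P$ has $2^N$ pairwise conflicting supported partial models.
\item[(ii)] The set $\{z(i,0):i\in[N]\}$ is an even feedback vertex set of $\adg(P)$.
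\item[(iii)] There are partial maps $g_a$, none of them a translation, such that $\fix(\adg(P))$ is at most the number of assignments that satisfy every $a\in K$.
\end{itemize}
\end{lemma}
\begin{proof}
Apart from the atoms of unused wires, every atom receives all its rules from a single copy of $Q$. We say that it belongs to that copy.

(i) Given $\xi\in\B^N$, give every $z(i,k)$ the value $\xi_i$, and extend to each copy by Lemma~\ref{lem:gadget3}.

(ii) An arc leaving $z(i,k)$ with $k\ne0$ goes to a copy with a larger index. An arc leaving an internal atom stays in its copy. So a cycle that avoids all $z(i,0)$ consists of internal atoms of one copy, and is odd.

(iii) Let $\Omega$ be a coherent set of $\fix(\adg(P))$ states. Reading its members on copy $a$ gives a set of states of $Q$ that is coherent at the non-input atoms. Let $g_a$ be the partial map provided by Lemma~\ref{lem:gadget2}. By the same lemma, a member of $\Omega$ is determined by its values on the wire atoms. These values form an assignment that satisfies every $a\in K$.
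\end{proof}

Wired programs need not be tight. We remedy this with a standard translation into negative uni-rule form (compare \citealp{BGW12}), and check that it does not increase $\fix$.

\begin{definition}
Given a program $P$, the program $P^\flat$ has atoms $v$ and $\bar v$ for each $v\in\HB_P$, and an atom $[r]$ for each $r\in P$. Each atom has exactly one rule.
\begin{itemize}
\item The rule for $v$ is $v\gets\dng{\bar v}$.
\item The body for $\bar v$ consists of the literals $\dng{[r]}$ with $r$ a rule of head $v$.
\item The body for $[r]$ consists of $\dng{\bar u}$ for $u$ in the positive body of $r$, and $\dng{u}$ for $u$ in its negative body.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:flat}
Let $P$ be a program.
\begin{itemize}
\item[(i)] Every supported partial model of $P$ extends to a stable partial model of $P^\flat$.
\item[(ii)] If $U$ is an even feedback vertex set of $\adg(P)$, then $\{\bar u:u\in U\}$ is one of $\adg(P^\flat)$.
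\item[(iii)] $\fix(\adg(P^\flat))\le\fix(\adg(P))$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Give $\bar v$ the value of $\neg v$, and $[r]$ the value of the body of $r$. The result is a supported partial model of $P^\flat$, and Theorem~\ref{thm:tight} applies.

(ii) Every backward walk in $\adg(P^\flat)$ meets a barred atom within two arcs. A path from $\bar u$ to the next barred atom $\bar v$ has one of two forms. The form $\bar u\to[r]\to\bar v$ has two negative arcs and comes from the arc $(uv,\oplus)$ of $\adg(P)$. The form $\bar u\to u\to[r]\to\bar v$ has three and comes from $(uv,\ominus)$. Hence the barred atoms of a cycle trace a cycle of $\adg(P)$ of the same parity.

(iii) Let $\Omega$ be a coherent set of states for $\adg(P^\flat)$. For $I\in\Omega$, put $I^\circ(v)=\neg I(\bar v)$. Any conflict can be traced back to a barred atom, so $I\mapsto I^\circ$ is injective. A conflict at $\bar v$ is traced back along one of the two kinds of paths above, and the corresponding arc of $\adg(P)$ explains the conflict of the images at $v$. So the image of $\Omega$ is coherent, and Theorem~\ref{thm:grr} applies.
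\end{proof}

A single copy of the gadget already answers our question in the negative.

\begin{example}\label{ex:eight}
Let $P$ be the wired program with $N=3$ and one triple, that is, $Q$ with each $y_j$ identified with $x_j$. It has $10$ atoms and $22$ rules, so $G=\adg(P^\flat)$ has $42$ vertices. By Lemmas~\ref{lem:wired} and~\ref{lem:flat}, $P^\flat$ has eight pairwise conflicting stable partial models. Each lies $\le_s$-above a regular model, and these regular models are distinct. With Proposition~\ref{prop:fvs}, this gives $\reg(G)=8$. A partial map on $\B^3$ other than the identity fixes at most seven points, so $\st(G)\le\fix(G)\le7$.
\end{example}

Disjoint copies of this example give only a polynomial gap. The next two subsections show that the gap becomes much larger when every wire passes through many copies.

\subsection{Weights for a Circular Wire}\label{sub:weights}

To a random circular word we attach a number $\theta$, which measures how well the word carries one undetermined bit around the wire. The next lemma bounds a corrected entropy of the word in terms of $\theta$. It also shows that three words with large $\theta$ pay a penalty when they meet in a map that is not a translation. Put $\psi(u)=u\ln(e/u)$ for $0<u\le1$, and $\psi(0)=0$. This function is concave.

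\begin{lemma}\label{lem:weights}
To every probability distribution $p$ on $\B^{\Z_\ell}$, $\ell\ge1$, one can attach a number $\theta(p)\in[0,1]$ and positive functions $\varphi_{p,k}$, $k\in\Z_\ell$, on the support of $p$, with the following properties.
\begin{itemize}
\item[(a)] $H(p)-\sum_k\E_p\ln\varphi_{p,k}\le2\psi(\theta(p))$.
\item[(b)] Let $X_0,X_1,X_2$ be independent circular words with distributions $p_0,p_1,p_2$, and let $k_0,k_1,k_2$ be positions in them. Let $g$ be a partial map on $\B^3$ that is not a translation, and let $\chi$ be the indicator of the event that $g$ maps $(X_j(k_j))_j$ to $(X_j(k_j+1))_j$. Then
\[
\E\Bigl[\chi\prod_j\varphi_{p_j,k_j}(X_j)\Bigr]\le\exp\bigl(-\tfrac12\theta(p_0)\theta(p_1)\theta(p_2)\bigr).
\]
\item[(c)] If $\ell=1$, then $\varphi_{p,0}=1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X$ have distribution $p$. For $u,v\in\B$, put
\[
\mu_k(u)=\Pr[X(k)=u],\qquad M_k(u,v)=\Pr[X(k+1)=v\mid X(k)=u].
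\]
If $\mu_k(u)=0$, take for row $u$ of $M_k$ the corresponding row of the identity matrix. Choose $b_k\in\B$ to minimize $\eta_k=\sum_uM_k(u,u+b_k+1)$. The two candidate values add up to $2$, and $\det M_k=1-M_k(0,1)-M_k(1,0)$. Hence $\eta_k\le1$ and $|\det M_k|=1-\eta_k$. Put $\eta=\sum_k\eta_k$, and define
\[
\theta=\theta(p)=\min\Bigl\{e^{-\eta},\ \min_{k,u}\mu_k(u)\Bigr\},\qquad
\kappa_k(u,v)=\begin{cases}\mu_k(u)&\text{if }v=u+b_k,\\ \mu_k(u)-\theta/2&\text{otherwise.}\end{cases}
\]
For a word $x$ in the support of $p$ with $(x(k),x(k+1))=(u,v)$, let
\[
\varphi_{p,k}(x)=\frac{\kappa_k(u,v)}{\mu_k(u)M_k(u,v)}.
\]
If $\ell=1$, then $M_0$ is the identity and $b_0=0$, which gives (c).

(a) The left-hand side equals $\beta+\sum_k\gamma_k$, where
\[
\beta=H(X)-\sum_kH(X(k+1)\mid X(k)),\qquad
\gamma_k=\E\ln\frac{\mu_k(X(k))}{\kappa_k(X(k),X(k+1))}.
\]
We bound $\beta$ in two ways. A $2\times2$ stochastic matrix $M$ has trace $1+\det M$. So Jensen's inequality gives
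\[
\beta=\E\ln\frac{\prod_kM_k(X(k),X(k+1))}{p(X)}
\le\ln\operatorname{tr}(M_0\cdots M_{\ell-1})
\le\prod_k(1-\eta_k)\le e^{-\eta}.
\]
The chain rule, started at position $k$, gives $\beta\le H(X(k))\le\psi(\mu_k(u))$ for all $k$ and $u$. Whichever term attains the minimum in the definition of $\theta$, we obtain $\beta\le\psi(\theta)$.

Since $-\ln(1-y)\le2y$ for $0\le y\le1/2$, we have $\gamma_k\le\theta\eta_k$. If $\theta>0$, then $\eta\le\ln(1/\theta)$. In all cases $\sum_k\gamma_k\le\psi(\theta)$, and (a) follows.

(b) Write $\mu^j,\kappa^j,b^j,\theta_j$ for the data of $p_j$ at position $k_j$. The denominator of $\varphi_{p,k}$ is the probability of the pair $(u,v)$. Hence the expectation is at most
\[
\sum_{\xi\in\operatorname{dom}g}\ \prod_j\kappa^j(\xi_j,g(\xi)_j).
\]
The term for $\xi$ is at most $\prod_j\mu^j(\xi_j)$, and these products add up to $1$ over $\B^3$. Since $g$ is not a translation, there is a $\xi$ at which $g$ is undefined or differs from $\xi+(b^0,b^1,b^2)$. Its term is then missing, or has a factor reduced by $\theta_j/2$. As $\mu^j(\xi_j)\ge\theta_j$ for every $j$, the loss is at least $\theta_0\theta_1\theta_2/2$. The sum is thus at most $1-\theta_0\theta_1\theta_2/2$, which proves (b).
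\end{proof}

\subsection{Random Wiring}\label{sub:random}

Throughout this subsection $N$ is sufficiently large, and
\[
\delta=(\ln N)^{-1/5},\qquad L=\lceil16\,\delta^{-2}\ln^2(e/\delta)\rceil,\qquad m=LN,\qquad\Delta=18L.
\]
Let $\tau=(\tau_1,\dots,\tau_m)$ consist of independent uniform elements $\tau_a=(i_{a,0},i_{a,1},i_{a,2})$ of $[N]^3$. Let $K(\tau)$ be the set of $a\in[m]$ such that the entries of $\tau_a$ are distinct and each of them occurs at most $\Delta$ times among all $3m$ entries.

We first show that the penalties in Lemma~\ref{lem:weights}(b) almost cancel the gains in Lemma~\ref{lem:weights}(a), whatever the numbers $\theta$ are.

\begin{lemma}\label{lem:mixing}
With probability $1-o(1)$, all $\theta_1,\dots,\theta_N\in[0,1]$ satisfy
\begin{equation}\label{eq:mixing}
2\sum_{i\in[N]}\psi(\theta_i)-\frac12\sum_{a\in K(\tau)}\prod_j\theta_{i_{a,j}}\le2N\delta\ln^2(e/\delta).
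\end{equation}
\end{lemma}
\begin{proof}
A triple has a repeated entry with probability at most $3/N$. A given wire occurs at least $\Delta$ times in the other triples with probability at most $\binom{3m}{\Delta}N^{-\Delta}\le(3eL/\Delta)^\Delta\le2^{-\Delta}$. So the expected number of indices outside $K(\tau)$ is at most $3m(1/N+2^{-\Delta})=o(m\delta^3)$. With probability $1-o(1)$, there are at most $m\delta^3/4$ of them.

Let $S\subseteq[N]$ have size $\sigma N$ with $\sigma\ge\delta$. By the Chernoff bound, the probability that fewer than $m\sigma^3/2$ of the triples lie in $S^3$ is at most
\[
\exp(-m\sigma^3/8)\le\exp\bigl(-2|S|\ln^2(e/\delta)\bigr).
\]
There are at most $(e/\delta)^{|S|}$ sets of this size. The total failure probability is therefore at most $\sum_{s\ge\delta N}e^{-s}=o(1)$. Hence, with probability $1-o(1)$, every such $S$ has $\tau_a\in S^3$ for at least $m\sigma^3/4$ indices $a\in K(\tau)$. We deduce \eqref{eq:mixing} from this property.

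Let $\sigma(u)$ be the fraction of wires with $\theta_i\ge u$, and let $A=\max_{0<u\le1}u\sigma(u)$. We may assume $A>0$. The mean $\bar\theta=\int_0^1\sigma(u)\,du$ of the $\theta_i$ satisfies
\[
A\le\bar\theta\le\int_0^1\min\{1,A/u\}\,du=\psi(A).
\]
By concavity,
\[
2\sum_i\psi(\theta_i)\le2N\bar\theta\ln(e/\bar\theta)\le2NA\ln^2(e/A).
\]
If $A\le\delta$, we are done, because $u\ln^2(e/u)$ increases on $(0,1/e]$. If $A>\delta$, let $u$ attain the maximum and put $S=\{i:\theta_i\ge u\}$. Then $\sigma(u)\ge A>\delta$, so the subtracted term in \eqref{eq:mixing} is at least
\[
\tfrac18m\,\sigma(u)^3u^3=\tfrac18LNA^3\ge2NA\ln^2(e/\delta)\ge2NA\ln^2(e/A).
\]
In this case the left-hand side of \eqref{eq:mixing} is not positive.
\end{proof}

The maps $g_a$ of Lemma~\ref{lem:wired} depend on the wiring. To handle them all, we list the possibilities before $\tau$ is drawn.

\begin{definition}
A \emph{scheme} $\Sigma$ consists of a set $K\subseteq[m]$, lengths $\ell_i\in[\Delta]$ for $i\in[N]$, and, for each $a\in K$, three positions $k_{a,j}\in\{0,\dots,\Delta-1\}$ and a partial map $g_a$ on $\B^3$ that is not a translation. Let $Z(\Sigma,\tau)$ be the number of assignments that satisfy \eqref{eq:sat} for every $a\in K$, positions being read modulo the length of the wire. The scheme \emph{fits} $\tau$ if $K=K(\tau)$ and its lengths and positions are those of Definition~\ref{def:wired} for $(\tau_a)_{a\in K(\tau)}$.
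\end{definition}

There are at most $\Delta^N(1+9^8\Delta^3)^m=\exp(O(NL\ln L))$ schemes. This is too many for a union bound on single assignments. We count $t$-tuples of assignments instead, which divides the logarithmic cost of the union bound by $t$.

\begin{lemma}\label{lem:count}
There is a choice of $\tau$ such that every scheme $\Sigma$ that fits $\tau$ satisfies
\[
Z(\Sigma,\tau)\le\exp\Bigl(C\,N\,\frac{(\ln\ln N)^5}{(\ln N)^{1/5}}\Bigr),
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Put $t=\lfloor\ln N/(2\Delta)\rfloor$, which tends to infinity. Fix a scheme $\Sigma$ and a $t$-tuple $\mathbf X=(X^1,\dots,X^t)$ of assignments for its lengths. For $0\le s\le t$, the \emph{$s$-history} of wire $i$ is $(\ell_i,X_i^1,\dots,X_i^s)$. For $s\ge1$, let $p_i^s$ be the distribution of $X^s_{i'}$ when $i'$ is uniform among the wires with the same $(s-1)$-history as $i$. Put $\theta_i^s=\theta(p_i^s)$ and $\varphi^s_{i,k}=\varphi_{p_i^s,k}$. None of these depends on $\tau$.

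For $a\in K$, let $\chi_{a,s}$ indicate that $X^s$ satisfies $a$. Define
\[
Y_{a,s}=\chi_{a,s}\,\exp\Bigl(\tfrac12\prod_j\theta^s_{i_{a,j}}\Bigr)\prod_j\varphi^s_{i_{a,j},k_{a,j}}\bigl(X^s_{i_{a,j}}\bigr),
\qquad
\omega(\Sigma,\mathbf X,\tau)=\prod_{s=1}^t\Bigl(\prod_{i\in[N]}p_i^s(X_i^s)\prod_{a\in K}Y_{a,s}\Bigr).
\]

\textbf{Step 1}: the total weight is small. Fix $a\in K$, and condition on the $(s-1)$-histories of the three entries of $\tau_a$. This determines $Y_{a,1},\dots,Y_{a,s-1}$ and the three distributions $p^s_{i_{a,j}}$. The entries are still independent, and each is uniform among the wires with its history. So the words $X^s_{i_{a,j}}$ are independent and have exactly these three distributions. By Lemma~\ref{lem:weights}(b), the conditional expectation of $Y_{a,s}$ is at most $1$. Hence $\E\prod_sY_{a,s}\le1$. Different triples are independent, so
\[
\E_\tau\,\omega(\Sigma,\mathbf X,\tau)\le\prod_i\prod_sp_i^s(X_i^s).
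\]

The \emph{type} of $\mathbf X$ records how many wires have each $t$-history. There are at most $\Delta2^{\Delta t}\le\Delta\sqrt N$ possible $t$-histories, and hence at most $(N+1)^{\Delta\sqrt N}=\exp(O(N))$ types. Once the type is fixed, $p_i^s$ is a fixed function of the $(s-1)$-history of $i$. The product above is then the probability of obtaining $\mathbf X$ when each wire independently draws its successive words from these distributions. So the products add up to at most $1$ over the tuples of one type. Summing over types and schemes gives
\[
\E_\tau\sum_\Sigma\sum_{\mathbf X}\omega(\Sigma,\mathbf X,\tau)\le\exp(O(NL\ln L)).
\]
By Markov's inequality and Lemma~\ref{lem:mixing}, we can fix a $\tau$ for which the double sum is at most twice this bound and \eqref{eq:mixing} holds.

\textbf{Step 2}: tuples of solutions have large weight. Let $\Sigma$ fit $\tau$, and suppose that each $X^s$ satisfies every $a\in K$. The pairs $(i_{a,j},k_{a,j})$ run exactly once through the positions of the wires that occur in some $\tau_a$ with $a\in K$. The other wires have length $1$, so their function $\varphi$ equals $1$ by Lemma~\ref{lem:weights}(c). The logarithm of the $s$-th factor of $\omega$ is therefore
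\[
\sum_i\Bigl(\ln p_i^s(X_i^s)+\sum_{k\in\Z_{\ell_i}}\ln\varphi^s_{i,k}(X_i^s)\Bigr)+\frac12\sum_{a\in K}\prod_j\theta^s_{i_{a,j}}.
\]
Group the wires by their $(s-1)$-history. Within a group, $p_i^s$ is the empirical distribution of the words $X_i^s$. So the first sum equals
\[
-\sum_i\Bigl(H(p_i^s)-\sum_k\E_{p_i^s}\ln\varphi^s_{i,k}\Bigr),
\]
which is at least $-2\sum_i\psi(\theta_i^s)$ by Lemma~\ref{lem:weights}(a). By \eqref{eq:mixing},
\[
\omega(\Sigma,\mathbf X,\tau)\ge\exp\bigl(-2tN\delta\ln^2(e/\delta)\bigr).
\]

\textbf{Step 3}: conclusion. There are $Z(\Sigma,\tau)^t$ tuples as in Step 2. Comparing with Step 1 gives
\[
Z(\Sigma,\tau)\le\exp\bigl(2N\delta\ln^2(e/\delta)+O(NL\ln L/t)\bigr).
\]
Since $1/t=O(L/\ln N)$ and $L=O\bigl((\ln N)^{2/5}(\ln\ln N)^2\bigr)$, the claim follows.
\end{proof}

\subsection{The Separation}\label{sub:main}

We can now combine the preceding lemmas.

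\begin{theorem}[\textbf{main result}]\label{thm:main}
For every sufficiently large $N$, there is a negative uni-rule \DLN{} program $P_N$ with at most $N\sqrt{\ln N}$ atoms whose graph $G_N=\adg(P_N)$ has the following properties.
\begin{itemize}
\item[(i)] The degrees of $G_N$ are bounded by an absolute constant, and $G_N$ has an even feedback vertex set of size $N$.
\item[(ii)] $P_N$ has exactly $2^N$ regular models, and $\reg(G_N)=2^N$.
\item[(iii)] $\fix(G_N)\le2^{N/(\ln N)^{1/6}}$. In particular, every program on $G_N$ has at most this many supported models, and hence at most this many stable models.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\tau$ from Lemma~\ref{lem:count}. Let $P$ be the wired program of $(\tau_a)_{a\in K(\tau)}$, and put $P_N=P^\flat$. The program $P$ has at most $N+10m$ atoms and $N+22m$ rules. So $P_N$ has at most $45LN$ atoms, which is less than $N\sqrt{\ln N}$ for large $N$.

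Each atom of $P$ occurs in at most two copies of $Q$, so the degrees are bounded. The feedback vertex set is given by Lemmas~\ref{lem:wired}(ii) and~\ref{lem:flat}(ii). This proves (i).

By Lemmas~\ref{lem:wired}(i) and~\ref{lem:flat}(i), $P_N$ has $2^N$ pairwise conflicting stable partial models. Each lies $\le_s$-above a regular model, and these regular models still conflict pairwise. Proposition~\ref{prop:fvs} gives the matching upper bound, which proves (ii).

By Lemmas~\ref{lem:flat}(iii) and~\ref{lem:wired}(iii), $\fix(G_N)\le Z(\Sigma,\tau)$ for some scheme $\Sigma$ that fits $\tau$. For large $N$, the bound of Lemma~\ref{lem:count} is less than $2^{N/(\ln N)^{1/6}}$. Lemma~\ref{lem:conflict}(i) completes the proof of (iii).
\end{proof}

In particular, the two maxima are not polynomially related.

\begin{corollary}
There is no constant $c$ such that $\reg(G)\le\st(G)^c$ for all signed graphs $G$, even among graphs whose arcs are all negative.
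\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $\reg(G_N)>\st(G_N)^c$ as soon as $N$ is large and $(\ln N)^{1/6}>c$.
\end{proof}

The result also transfers back to Boolean networks.

\begin{corollary}
For every sufficiently large $N$, there is a BN $f$ with at most $N\sqrt{\ln N}$ variables and $2^N$ minimal trap spaces such that every BN on the influence graph of $f$ has at most $2^{N/(\ln N)^{1/6}}$ fixed points. Each $f_v$ is a conjunction of a bounded number of negated variables.
\end{corollary}
\begin{proof}
Take the encoded BN of $P_N$, and apply Theorems~\ref{thm:trap} and~\ref{thm:main}.
\end{proof}

\section{Limits of the Separation}\label{sec:limit}

In this section, we show that a graph with many regular models for its size has many disjoint bad even cycles. This limits the gap of Theorem~\ref{thm:main}.

\subsection{From Regular Models to Disjoint Cycles}

We need one graph-theoretic lemma. It is a standard region-growing argument~\citep{LR99,Seymour95,ENSS98}, included for completeness. Throughout this subsection, $n\ge2$ and $\lambda=\log_2n$.

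\begin{lemma}\label{lem:region}
Let $R$ be a positive integer, and let $D$ be a signed graph with at most $n$ vertices in which every bad cycle has more than $2R+1$ arcs. Then some set of at most $n\lambda^2/R$ vertices meets every bad cycle of $D$.
\end{lemma}
\begin{proof}
If $R\le\lambda$, take all vertices. Otherwise put $\alpha=\lambda/R<1$, so that $(1+\alpha)^R\ge2^{\alpha R}=n$. We show by induction on $h=|V(D)|$ that $\alpha h\log_2h$ vertices suffice, with the convention $0\log_20=0$.

We may assume that some bad cycle exists. Let $(uv,\ominus)$ be one of its arcs. No vertex is both within distance $R$ from $v$ and within distance $R$ to $u$, since this would give a bad cycle with at most $2R+1$ arcs. Reversing all arcs if necessary, we may assume that at most $h/2$ vertices are within distance $R$ from $v$.

Let $V_k$ be the set of vertices within distance $k$ from $v$. Since $|V_R|\le(1+\alpha)^R$, some $k<R$ satisfies $|V_{k+1}|\le(1+\alpha)|V_k|$. Put $b=|V_k|$, so that $1\le b\le h/2$, and delete $V_{k+1}\setminus V_k$. Every remaining cycle lies inside $V_k$ or outside $V_{k+1}$. By induction on these two parts, the total number of deleted vertices is at most
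\[
\alpha b+\alpha b\log_2b+\alpha(h-b)\log_2h\le\alpha h\log_2h.\qedhere
\]
\end{proof}

If there are few disjoint short bad even cycles, the lemma gives every regular model a short description.

\begin{theorem}\label{thm:lower}
Every signed graph $G$ with $n\ge2$ vertices satisfies
\[
\log_2\st(G)\ge\frac{(\log_2\reg(G))^2}{84\,n(\log_2n)^3}.
\]
\end{theorem}
\begin{proof}
Put $\rho=\log_2\reg(G)$. We may assume $\rho>0$, and $\rho\le n$ by Proposition~\ref{prop:fvs}. Let $R=\lceil6n\lambda^3/\rho\rceil$, so that $R\le7n\lambda^3/\rho$. Take a maximal family of vertex-disjoint bad even cycles with at most $2R+1$ arcs each. Let $\nu$ be their number and $W$ the set of their vertices. Then $|W|\le3R\nu$.

Let $P$ be a program on $G$ with $\reg(G)$ regular models, and let $I$ be one of them. Let $D_I$ be the sub-graph of $G-W$ formed by the vertices defined in $I$ and the arcs that agree with $I$. All its cycles are even. By maximality, its bad cycles have more than $2R+1$ arcs. By Lemma~\ref{lem:region}, they are all met by a set $S_I\subseteq V(D_I)$ of size at most $q=n\lambda^2/R$.

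Let $J\ne I$ be another regular model. The cycle given by Theorem~\ref{thm:regconf} and Lemma~\ref{lem:conflict}(ii) either meets $W$ or lies in $D_I$. So $I$ and $J$ conflict at a vertex of $W\cup S_I$. Hence $I$ is determined by the set $S_I$ and its values on $W\cup S_I$. It follows that
\[
2^\rho\le3^{|W|}(2n+1)^q\le4^{3R\nu}n^{3q}.
\]
Thus $\rho\le6R\nu+3n\lambda^3/R\le6R\nu+\rho/2$. We obtain $\nu\ge\rho/(12R)\ge\rho^2/(84n\lambda^3)$, and Lemma~\ref{lem:packing} concludes the proof.
\end{proof}

Together, the two theorems determine the worst case for graphs of near-linear size, up to the power of the logarithm.

\begin{corollary}\label{cor:tight}
Let $s(N)$ be the minimum of $\log_2\st(G)$ over the signed graphs $G$ with at most $N\sqrt{\ln N}$ vertices and $\reg(G)\ge2^N$. For all sufficiently large $N$,
\[
\frac{N}{(\ln N)^4}\le s(N)\le\frac{N}{(\ln N)^{1/6}}.
\]
\end{corollary}
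\begin{proof}
Theorem~\ref{thm:lower} gives $s(N)=\Omega(N/(\ln N)^{7/2})$, and Theorem~\ref{thm:main} gives the upper bound.
\end{proof}

\subsection{Discussion}

First, the agreement of the known bounds for stable and regular models does not come from a general transfer principle. On $G_N$, the bound $2^{|U|}$ is exact for regular models, whereas the number of stable models is $2^{o(|U|)}$ for every choice of rules. An upper bound on $\st(G)$ or $\fix(G)$ therefore needs a separate proof before it can be used for regular models or minimal trap spaces.

Second, odd cycles can help a program to have many models. In $Q$, they take part in computing a parity, and they are undefined only on the one input where they are not needed. A two-valued program on the same graph must give up some input or corrupt some output. Random wiring turns this local defect into the loss of almost all $N$ bits.

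Third, some questions remain open. The graphs $G_N$ are not explicit, and we have not tried to optimize the exponents in Corollary~\ref{cor:tight}. By Theorem~\ref{thm:three} and Example~\ref{ex:eight}, the least value of $\reg(G)$ with $\reg(G)>\st(G)$ lies between $4$ and $8$, but we have not determined it. Finally, Theorem~\ref{thm:lower} becomes weak when the graph is much larger than $\log_2\reg(G)$. We expect, but have not proved, that some relation holds regardless of size.

\begin{conjecture}
There is a function $F$ such that $\reg(G)\le F(\st(G))$ for every signed graph $G$.
\end{conjecture}

\section{Conclusion}\label{sec:concl}

We have compared the largest numbers of stable and regular models among the \DLN{} programs whose atom dependency graph is contained in a given signed graph. The two numbers agree when there are at most three regular models, and they can differ when there are eight. In general they are not polynomially related. For large $N$, a negative uni-rule program of near-linear size can have $2^N$ regular models while no program on its graph has more than $2^{N/(\ln N)^{1/6}}$ stable models. For graphs of that size, only the power of the logarithm can be improved. The same construction separates the minimal trap spaces of Boolean networks from their fixed points.

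\end{document}
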